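# Safe Linear MPC without a Value Function: Polylogarithmic Work per Sample for Plants with Few Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate model predictive control (MPC) tries to remove the horizon $N$ from the online computation by learning a policy or a value function offline. We show that a controller with memory can achieve this in cases where learning cannot. We consider stabilizable linear plants with a positive definite quadratic cost and bounded polytopic constraints that contain the origin in their interior. Our controller needs no warm start. From every state that is feasible for constraints tightened by $\eta$, it satisfies the original constraints and attains the tightened optimal cost within a factor $1+\eta$. Its work per sample is $R$ times a polynomial in the problem dimensions, the aspect ratio of the constraints, $1/\eta$, $\log N$ and the logarithm of the norm of the Riccati solution. Here $R$ is the width of the widest cluster of LQR time constants. For a fixed number of time scales, work and memory are both polynomial in these quantities. Under the non-uniform strong exponential time hypothesis, the exponent of $R$ is optimal. Under the same hypothesis, there are plants with two time scales on which safety-certifying value functions and noise-tolerant memoryless policies need size nearly linear in $N$, while our controller needs polylogarithmic resources.

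## 1 Introduction

The horizon of an MPC controller has to cover the slowest constrained transient of the plant, while the sampling period has to resolve the fastest motion. The number $N$ of prediction steps can therefore be very large, and a single sweep over the horizon may exceed the time available per sample.

The usual remedy is to move the computation offline, either exactly (Bemporad et al., 2002) or by learning the control law (Hertneck et al., 2018). Chatzikiriakos et al. (2024) instead learn the value function $\tilde V$ of a tightened, soft constrained MPC problem and apply

$$\tilde u(x)\in\arg\min_u\ \ell(x,u)+\tilde V(f(x,u)).\tag{1}$$

Given a sufficiently accurate $\tilde V$ and an invariance assumption, they prove constraint satisfaction from the entire tightened feasible set. The horizon is absent from (1), but it may return through the size of $\tilde V$. This raises two questions: how much computation per sample does such a guarantee require, and can a function learned offline attain that amount?

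*Contributions:* We answer both questions for linear plants.

1. We construct a safe, stabilizing and near-optimal controller whose worst-case work per sample, including the first sample, is $R\Lambda^{O(1)}$ (Theorems 1 and 2). The size parameter $\Lambda$ is logarithmic in $N$, and $R$ is the largest ratio of LQR time constants within one cluster. For a fixed number of time scales, work and memory are $\Lambda^{O(1)}$, however many lightly damped modes there are.
2. We exhibit plants with two time scales on which no value function that certifies safety, and no noise-tolerant memoryless law, has size $O(N^{1-\zeta})$, for any prescribed $\zeta>0$ (Theorem 3). This assumes the non-uniform strong exponential time hypothesis. For certificates given by linear inequalities, we obtain the bound $N^{\Omega(1)}$ unconditionally.
3. Under the same hypothesis, no controller can replace $R$ by $R^{1-\zeta}$ (Theorem 4).

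The controller acts before it has determined whether its state is feasible. It follows a short-sighted plan, computes a longer plan in the meantime, and switches during a gap between two time scales. An exchange argument for a soft constrained cost shows that the delay costs almost nothing. The polynomial exponents we obtain are large, so the results concern complexity and are not a ready implementation.

*Related work:* Li and You (2026) give sufficient network sizes for safe linear MPC policies, which are exponential in the state dimension. Time-distributed optimization (Liao-McPherson et al., 2020) spreads solver iterations over samples, but each iteration treats the whole horizon and the guarantees need a good initial guess. Shin and Zavala (2023) and Schroth et al. (2025) coarsen the time grid and leave recursive feasibility and stability open. Time-scale separation underlies averaging methods (Gaitsgory, 1992) and reduced-order MPC (Di Gregorio et al., 2026). Here a polynomial separation suffices, and constraints hold at every sample. Feng and Zhong (2023) show for discrete decision processes that optimal values can be harder to represent than optimal policies. Villanueva and Houska (2026) show that verifying control invariance of a polytope is coNP-complete. Our separation is between controllers with and without memory, for one convex problem with a fixed tightening. Borrowed techniques are credited where they are used.

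**Outline:** Section 2 introduces the problem. Section 3 shows how plans with different horizons can be spliced. Section 4 presents the controller, its guarantees, its implementation and the lower bounds. Section 5 gives an example.

**Definitions:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for its induced norm, $|\cdot|_\infty$ for the maximum norm, and $|x|_P^2=x^\top Px$. For sequences, $\|v\|_2^2=\sum_t|v(t)|^2$. Work is counted in bit operations. Constants in $O(\cdot)$ are absolute, except in the lower bounds, where they may depend on the fixed parameters $\eta$ and $\kappa$.

## 2 Problem Formulation and MPC Background

Consider the plant

$$x(t+1)=Ax(t)+Bu(t),\qquad w(t)=(x(t),u(t))\in\mathcal Z=\{w\in\mathbb R^n\mid Hw\le\mathbf 1\},\tag{2}$$

where $n=n_x+n_u$ and $H$ has $m_z$ rows. The stage cost is $\ell(x,u)=|x|^2+|u|^2$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $\{|w|\le1\}\subseteq\mathcal Z\subseteq\{|w|\le\chi\}$.

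Any positive definite state and input weights, and any bounded polytope with the origin in its interior, take this form after a change of coordinates and a scaling. The rows of $H$ then have norm at most one.

Let $P\succeq I$ be the stabilizing solution of the Riccati equation, and set $S=I+B^\top PB$, $K=-S^{-1}B^\top PA$ and $F=A+BK$. For $\eta\in(0,1)$, the reference MPC problem is

$$V_N^\eta(x)=\min\Big\{\|w\|_2^2\ \Big|\ x(0)=x,\ \ w(t)\in(1-\eta)\mathcal Z\ \ \forall t\ge0,\ \ u(t)=Kx(t)\ \ \forall t\ge N\Big\},\tag{3}$$

where $w$ ranges over trajectories of the plant. This is standard MPC with the LQR terminal cost and the maximal LQR terminal set. Its feasible set is denoted by $\mathcal X_N^\eta$. We measure the problem size by

$$\Lambda=n\,m_z\,\chi\,\eta^{-1}\log_2(2N\|P\|).$$

As in Rossiter et al. (1998), we substitute $u=Kx+S^{-1/2}v$. With $C=\begin{bmatrix}I\\K\end{bmatrix}$ and $G=BS^{-1/2}$, the trajectory generated by $v$ is

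$$w_v(t)=CF^tx(0)+\sum_{k=0}^t\Theta(k)v(t-k),\qquad \Theta(0)=\begin{bmatrix}0\\S^{-1/2}\end{bmatrix},\quad\Theta(k)=CF^{k-1}G.\tag{4}$$

The Riccati equation gives $|w(t)|^2+|x(t+1)|_P^2=|x(t)|_P^2+|v(t)|^2$, and hence

$$\|w_v\|_2^2=|x(0)|_P^2+\|v\|_2^2.\tag{5}$$

The *time constants* are $\tau_i=1/(1-|\lambda_i|)$, where $\lambda_1,\dots,\lambda_{n_x}$ are the eigenvalues of $F$. Since $F^\top PF\preceq P-I$, we have $\tau_{\max}\le2\|P\|$.

**Definition 1.** Sort the numbers $1,\tau_1,\dots,\tau_{n_x}$, and cut the list wherever two consecutive entries have a ratio above $\Lambda^{C_0}$. The absolute constant $C_0$ is fixed in Section 3. This yields *clusters* $c=0,\dots,s-1$, with $s\le n$. Cluster $c$ has smallest element $\sigma_c$ and largest element $R_c\sigma_c$. We set $R=\max_cR_c$.

The clusters ignore the frequencies of the modes. They nevertheless determine where the impulse response is concentrated, with no dependence on eigenvectors or controllability.

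**Lemma 1.** For all $k\ge1$,

$$\|\Theta(k)\|\le512\,n^4\sum_i\tau_i^{-1}e^{-k/(8n\tau_i)}.$$

In particular, $\sum_{k\ge0}\|\Theta(k)\|\le\Gamma:=2^{13}n^6$.

The proof is in Appendix A.1.

## 3 Splicing short and long plans using soft constraints

We fix the following constants, in this order:

$$\varepsilon=\frac{\eta}{400n},\qquad W=\sqrt n\,\Gamma\chi,\qquad \bar J=\|P\|\chi^2+NW^2,\qquad T=N+\lceil\|P\|\ln(4\bar J)\rceil,$$

$$\beta=\frac3\eta\ln\frac{2\bar JTm_z}{\varepsilon},\qquad\delta=\frac{\varepsilon}{4\beta\Gamma W},\qquad Y=\frac{2^{16}n^7}{\delta}.$$

The numbers $W$, $\beta$, $1/\delta$, $Y$ and $\log T$ are at most $\Lambda^{O(1)}$. We choose $C_0\ge3$ such that $\Lambda^{C_0}\ge24Y^2/\delta$ always holds.

Let $\mathcal V$ be the set of sequences with $|v(t)|_\infty\le\Gamma\chi$ for all $t$ and $v(t)=0$ for $t\ge N$. Its elements satisfy $|v(t)|\le W$. For a horizon $T'\le T$, define the soft constrained cost

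$$\Phi_{T'}(v)=1+\sum_{t<T'}\Big(|v(t)|^2+\varphi(w_v(t))\Big),\qquad\varphi(w)=\sum_{r=1}^{m_z}e^{\beta(H_rw-1+2\eta/3)},\tag{6}$$

where $H_r$ is the $r$-th row of $H$. Let $\Phi_{T'}^*$ be its minimum over $\mathcal V$. The penalty $\varphi$ is convex, and

$$\varphi(w+e)\le(1+\varepsilon)\varphi(w)\qquad\text{whenever }|e|\le2\Gamma W\delta.\tag{7}$$

**Lemma 2.** Let $x(0)\in\mathcal X_N^\eta$, and let $v^*$ generate the optimal trajectory of (3). Then $v^*\in\mathcal V$ and $\Phi_T^*\le(1+\varepsilon)(1+\|v^*\|_2^2)$. Moreover, every $v\in\mathcal V$ with $\Phi_T(v)\le2\bar J$ satisfies $w_v(t)\in(1-\eta/3)\mathcal Z$ for all $t\ge0$.

*Proof.* Polarizing (5) gives $v^*(t)=\sum_k\Theta(k)^\top w_{v^*}(t+k)$. Hence $|v^*(t)|\le\Gamma\chi$. The total penalty of $v^*$ is at most $Tm_ze^{-\beta\eta/3}\le\varepsilon$, which proves the first claim.

If $w_v(t)\notin(1-\eta/3)\mathcal Z$ for some $t<T$, then $\Phi_T(v)>e^{\beta\eta/3}\ge2\bar J$. For $t\ge T$, the LQR has been acting alone since time $N$, and $|x(N)|_P^2\le\bar J$. Thus $|w_v(t)|^2\le|x(t)|_P^2\le e^{-(t-N)/\|P\|}\bar J\le1/4$. ∎

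A single bound on $\Phi_T$ therefore controls both cost and safety. The next lemma says that lags away from the time constants are negligible.

**Lemma 3.** Let $\mathcal K$ be a set of positive integers. Suppose that, for each $i$, at most $\tau_i/Y$ elements of $\mathcal K$ lie in $[1,Y\tau_i]$. Then $\sum_{k\in\mathcal K}\|\Theta(k)\|\le\delta$.

*Proof.* Consider the $i$-th summand in Lemma 1. The elements in $[1,Y\tau_i]$ contribute at most $1/Y$. All larger lags contribute at most $9ne^{-Y/(8n)}\le72n^2/Y$. The total is at most $512\cdot73\,n^7/Y\le\delta$. ∎

We assign to each cluster a block length $a_c$ and a range of $m_c$ blocks. Set $a_0=1$. For $c\ge1$, let $a_c$ be the largest power of two not exceeding $\sigma_c/(4Y)$. Put

$$m_c=\lceil YR_c\sigma_c/a_c\rceil\le9Y^2R_c,\qquad\rho_c=(m_c+1)a_c\le3YR_c\sigma_c .$$

The choice of $C_0$ ensures that

$$\rho_c\le\delta a_{c+1}\qquad(c<s-1).\tag{8}$$

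Plan $c$ has horizon $T_c=4a_{c+1}$ for $c<s-1$, and $T_{s-1}=T$. All these horizons are at most $T$, because $4a_{c+1}\le\tau_{\max}\le2\|P\|$. For $c<s-1$, let $\alpha_c(t)$ equal one for $t\le T_c/2$ and zero for $t\ge T_c$, and let it be affine in between.

**Proposition 1.** Let $c<s-1$ and $v,z\in\mathcal V$, with $\Phi_{T_c}(v)\le(1+6\varepsilon)\Phi_{T_c}^*$. Then

$$\Phi_T\big(\alpha_cv+(1-\alpha_c)z\big)\le(1+9\varepsilon)\,\Phi_T(z).$$

Thus the beginning of *any* long plan can be replaced by a near-optimal short plan that was computed without knowing it.

*Proof.* Write $\alpha=\alpha_c$. We first show that, for every $t$,

$$\sum_{k=0}^t\|\Theta(k)\|\,|\alpha(t-k)-\alpha(t)|\le\Gamma\delta.\tag{9}$$

By (8), the lags $k\le m_ca_c$ contribute at most $\Gamma\delta/2$. The other lags exceed $Y\tau_i$ for every $\tau_i$ in clusters $0,\dots,c$. They contribute only if $t-k<T_c$, so at most $T_c$ of them matter, and $T_c\le\tau_i/Y$ for every $\tau_i$ in a higher cluster. Lemma 3 bounds their contribution by $\delta$, which proves (9).

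Now consider the splice $f=\alpha v+(1-\alpha)z$ together with the opposite splice $r=\alpha z+(1-\alpha)v$. Both lie in $\mathcal V$. By (4) and (9),

$$|w_f(t)-\alpha(t)w_v(t)-(1-\alpha(t))w_z(t)|\le2\Gamma W\delta,$$

and the same holds for $r$ with $v$ and $z$ exchanged. Let $\ell_v(t)$ denote the summand in (6). Convexity and (7) give

$$\ell_f\le(1+\varepsilon)\big(\alpha\ell_v+(1-\alpha)\ell_z\big),\qquad\ell_r\le(1+\varepsilon)\big(\alpha\ell_z+(1-\alpha)\ell_v\big).$$

Sum the first inequality over $t<T$ and the second over $t<T_c$. Since $\alpha$ vanishes from $T_c$ on,

$$\Phi_T(f)+\Phi_{T_c}(r)\le(1+\varepsilon)\big(\Phi_T(z)+\Phi_{T_c}(v)\big).$$

As $\Phi_{T_c}(r)\ge\Phi_{T_c}^*$, we obtain $\Phi_T(f)\le(1+\varepsilon)\Phi_T(z)+8\varepsilon\Phi_{T_c}^*$. The claim follows from $\Phi_{T_c}^*\le\Phi_T(z)$. ∎

## 4 Memory-based approximation of the MPC control law

Each plan is computed with a thinned version $\tilde\Theta_c$ of the convolution in (4), acting on sequences on $[0,T_c)$. It keeps the term $\Theta(t-t')v(t')$ if $0\le t-t'\le m_0$, or if

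$$2\le\lfloor t/a_l\rfloor-\lfloor t'/a_l\rfloor\le m_l\qquad\text{for some }1\le l\le c.\tag{10}$$

Level $l$ in (10) keeps every lag in $[2a_l,m_la_l]$ and only lags in $(a_l,\rho_l)$. By (8), no term is kept by two levels.

Let $\hat x$ be the first measurement. Starting from $v_0=0$, we iterate

$$g_i(t)=\nabla\varphi\big(CF^t\hat x+(\tilde\Theta_cv_i)(t)\big),\qquad v_{i+1}=(1-\gamma)v_i+\gamma\operatorname{proj}_{\mathcal V}\big(-\tfrac12\tilde\Theta_c^\top g_i\big),\tag{11}$$

with $\gamma=\varepsilon/(2\beta\Gamma W)^2$. All sequences are zero outside $[0,T_c)$, and the projection is componentwise clipping. This is a conditional gradient method (Frank and Wolfe, 1956) for an exponential potential, in the style of Plotkin et al. (1995).

**Lemma 4.** Let $x(0)\in\mathcal X_N^\eta$ and $\sup_t|CF^t(\hat x-x(0))|\le\delta$. After a predetermined number $\Lambda^{O(1)}$ of iterations, the iterate $v^c\in\mathcal V$ satisfies $\Phi_{T_c}(v^c)\le(1+6\varepsilon)\Phi_{T_c}^*$.

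The proof is in Appendix A.2. The proposed control law is

$$u(t)=Kx(t)+S^{-1/2}v(t).\tag{12}$$

If $|\hat x|_P\le1/2$, we set $v=0$. Otherwise we set $v=z^0$, where

$$z^{s-1}=v^{s-1},\qquad z^c=\alpha_cv^c+(1-\alpha_c)z^{c+1}.$$

For $c\ge1$, plan $v^c$ is not used before time $2a_c$. This leaves time to compute it.

### 4.1 Stability and constraint satisfaction

Define the noise gain $\mu=\max\{\sup_t\|CF^t\|,\ \|S^{1/2}K\|\}$.

**Theorem 1.** Let Assumption 1 hold and let $x(0)\in\mathcal X_N^\eta$.

1. Suppose the feedback in (12) uses the exact state and $|\hat x-x(0)|_P\le\delta$. Then $w(t)\in\mathcal Z$ for all $t$, the origin is asymptotically stable, and
$$\sum_{t\ge0}\ell(x(t),u(t))\le(1+\eta)V_N^\eta(x(0)).$$
2. The constraints also hold for all $t$ if every measurement, including $\hat x$, has an error of norm at most $\delta/\mu$.

*Proof.* The hypothesis of Lemma 4 holds in both settings. If $|\hat x|_P\le1/2$, then $v=0$ and $|w_v(t)|\le1/2+\delta$. With exact feedback the cost is then $|x(0)|_P^2\le V_N^\eta(x(0))$.

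Otherwise, Lemmas 2 and 4 and $s-1$ applications of Proposition 1 give

$$\Phi_T(v)\le(1+9\varepsilon)^s(1+\varepsilon)(1+\|v^*\|_2^2)\le(1+\eta/34)(1+\|v^*\|_2^2)\le2\bar J.\tag{13}$$

In either case, $w_v(t)\in(1-\eta/3)\mathcal Z$ for all $t$. Measurement errors $e(t)$ add $S^{1/2}Ke(t)$ to $v(t)$. They move the trajectory by at most $\Gamma\delta\le\eta/6$, so the constraints still hold.

It remains to bound the cost in the first setting when $|\hat x|_P>1/2$. Then $V_N^\eta(x(0))\ge|x(0)|_P^2\ge1/16$, so $1+\|v^*\|_2^2\le17V_N^\eta(x(0))$. By (5) and (13), the cost is at most $(1+\eta/2)V_N^\eta(x(0))$.

Finally, the controller coincides with the LQR from time $N$ on, and at all times if $|x(0)|_P\le1/4$. This gives asymptotic stability. ∎

Since no preparation is required, the controller can be restarted after any larger disturbance that leaves the state in $\mathcal X_N^\eta$.

### 4.2 Efficient implementation by splitting the impulse response

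**Theorem 2.** Under Assumption 1, the signal $v$ in (12) can be generated in real time from $\Lambda^{O(1)}$ bits of stored plant data, accurately enough for Theorem 1. This is possible in either of two ways:

1. with work $R\,\Lambda^{O(1)}$ in every sample and memory $\tau_{\max}\Lambda^{O(1)}$;
2. with work $\Lambda^{O(s)}\prod_cR_c^2$ in every sample and memory $R\,\Lambda^{O(1)}$.

In particular, if the time constants lie in $j$ intervals of the form $[\tau,\Lambda\tau]$, then work and memory $\Lambda^{O(j)}$ suffice.

*Proof of the first bound.* View (11) as a sequence of layers $f_{2i}=v_i$ and $f_{2i+1}=g_i$, ending with $f_M=v^c$, where $M=\Lambda^{O(1)}$. Each value $f_j(t)$ depends only on values of earlier layers within distance $\rho_c$ of $t$. Divide time into segments of length $M\rho_c$. To obtain $v^c$ on one segment, it suffices to run all layers on that segment and its two neighbours.

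For each $t$ and each level, the retained times $t'<t$ form an interval $[p,q)$. If $\xi(t+1)=F\xi(t)+Gv_i(t)$, their contribution to the convolution is

$$C\big(F^{t-q}\xi(q)-F^{t-p}\xi(p)\big).$$

The transpose is evaluated in the same way from a backward recursion, and powers of $F$ are obtained by repeated squaring. One segment therefore costs $\Lambda^{O(1)}\rho_c\le\Lambda^{O(1)}R_ca_c$ operations and needs memory $\Lambda^{O(1)}\rho_c\le\Lambda^{O(1)}\tau_{\max}$.

Compute the first segment during samples $0,\dots,a_c-1$. This is early enough: plan $c\ge1$ is first used after time $2a_c$, and $a_0=1$. Compute each later segment during the $a_c$ samples that precede it. Running the $s$ plans side by side gives the bound. ∎

The second bound and the effect of rounding are treated in Appendix A.3. In both implementations the memory addresses do not depend on the measurements. The work of each sample can therefore be unrolled into a Boolean circuit of the stated size.

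### 4.3 Limits of value functions and memoryless laws

Call a state *viable* if some input sequence keeps the trajectory from it in $\mathcal Z$ forever. A *certificate* is a set that contains $\mathcal X_N^\eta$ and consists of viable states. The feasible set of a recursively feasible MPC scheme that covers $\mathcal X_N^\eta$ is a certificate. An invariant level set of $\tilde V$ plays the same role in Chatzikiriakos et al. (2024, Section 4.2), and one evaluation of $\tilde V$ decides membership in it.

A *memoryless law* is a Boolean circuit that maps the current reading $\hat x(t)$ to the input. It *tolerates noise $\nu$* if it reads states on a dyadic grid of mesh at most $\nu/2$, and keeps the constraints from every $x(0)\in\mathcal X_N^\eta$ whenever $|\hat x(t)-x(t)|_\infty\le\nu$ for all $t$. Circuits cover networks and lookup tables evaluated in finite precision, with unlimited offline effort.

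We use the non-uniform version of the strong exponential time hypothesis of Impagliazzo and Paturi (2001).

**Assumption 2.** For every $\zeta>0$ there is a $\kappa$ such that $\kappa$-SAT on $q$ variables has no circuits of size $O(2^{(1-\zeta)q})$.

**Theorem 3.** Fix $\eta\in(0,1)$ and an integer $\kappa\ge3$. There is a sequence of plants satisfying Assumption 1, with horizons $N\to\infty$, $s=2$, $\mu\le2$ and $\Lambda,R\le(\log N)^{O(1)}$, for which the following hold.

1. If a certificate is the projection of a polyhedron, that polyhedron has $N^{\Omega(1)}$ inequalities.
2. Let Assumption 2 hold, let $\zeta>0$, and let $\kappa$ be large enough in terms of $\zeta$. Then no circuits of size $O(N^{1-\zeta})$ decide membership in certificates for these plants.
3. Under the same conditions, no memoryless laws of size $O(N^{1-\zeta})$ tolerate noise $\nu=N^{-o(1)}$.

On these plants, controller (12) has work and memory $(\log N)^{O(1)}$ and tolerates noise $(\log N)^{-O(1)}$. Under Assumption 2, keeping them safe is thus exponentially cheaper than certifying that this is possible.

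The dependence on the clusters cannot be removed.

**Theorem 4.** Let Assumption 2 hold, and fix $\eta\in(0,1)$ and $\zeta>0$. There is a sequence of plants satisfying Assumption 1, with $R\to\infty$ and $\Lambda\le(\log R)^{O(1)}$, such that no circuits of size $O(R^{1-\zeta})$ compute the first input of controllers that are safe from all of $\mathcal X_N^\eta$. This holds even with exact measurements and unlimited resources after the first sample.

Both theorems are proved in Appendix B.

## 5 Example

Consider a plant made of blocks $x^+=\varrho Ux+bu$, with $U$ orthogonal, $\varrho\in[0,1]$ and $b\in(0,1]$. The blocks may be coupled through arbitrary polytopic constraints. On each block $P=pI$, where

$$p=1+\frac{\varrho^2p}{1+b^2p},\qquad F=\frac{\varrho U}{1+b^2p},\qquad K=-bpF.$$

For $\varrho=1$ we get $(bp)^2=1+b^2p$, and every time constant of the block equals $p\in[1/b,2/b]$. For $\varrho<1$ the value of $p$ is smaller, and $1-\varrho\le1/\tau\le1-\varrho+2b$. In both cases $\|F\|$, $\|K\|$ and $\|S^{1/2}K\|$ are at most one, so $\mu\le\sqrt2$.

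A block with $\varrho=1$ and $b\ll1$ describes weakly actuated, undamped oscillators with arbitrary frequencies. Its transients last on the order of $1/b$ samples, and a constraint can become active at any one of them. Together with a strongly actuated block ($b=1$), it forms a plant with two time scales. For $N=b^{-O(1)}$, Theorem 2 gives work and memory polynomial in $n$, $m_z$, $\chi$, $1/\eta$ and $\log(1/b)$.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $r(z)=\sum_kr_kz^k$ be a complex rational function of degree at most $n_x$ with no poles in the closed unit disc. The mean of $|r'|$ over the unit circle is at most $n_x\max_{|z|=1}|r|$ (Spijker, 1991). Hardy's inequality bounds $\sum_{k\ge1}|r_k|$ by $\pi$ times this mean (Duren, 1970). Hence

$$\sum_k|r_k|\le4n\max_{|z|=1}|r(z)|,\tag{14}$$

which is a form of the peak gain bound of Boyd and Doyle (1987).

Fix a matrix entry, and let $f(k)$ be that entry of $\Theta(k+1)$. By (5), convolution with $\Theta$ is an isometry. Each entry of its transfer function is therefore bounded by one on the circle, and (14) gives $\sum_k|f(k)|\le4n$.

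Order the eigenvalues by increasing modulus, and put $\nu_i=(1-|\lambda_i|^2)^{1/2}$. The Takenaka–Malmquist sequences $e_i$ are defined by

$$\sum_ke_i(k)z^k=\frac{\nu_i}{1-\lambda_iz}\,b_i(z),\qquad b_i(z)=\prod_{l<i}\frac{z-\bar\lambda_l}{1-\lambda_lz}.$$

They form an orthonormal basis of the sequences whose generating function is a polynomial of degree below $n_x$ divided by $\prod_l(1-\lambda_lz)$ (Heuberger et al., 2005). The sequence $f$ is of this kind.

Since $|b_i|=1$ on the unit circle, (14) gives $|e_i(k)|\le4n\nu_i$. Hence $|\langle f,e_i\rangle|\le16n^2\nu_i$.

On the circle of radius $r_i=1+1/(4n\tau_i)$, each factor of $b_i$ has modulus at most

$$\frac{r_i-|\lambda_l|}{1-r_i|\lambda_l|}\le\frac{4n+1}{4n-1},$$

so $|b_i|\le2$ there. Applying (14) to $b_i(r_iz)$ and using $r_i|\lambda_i|\le1$ gives $|e_i(k)|\le8n\nu_ir_i^{-k}$. Since $\nu_i^2\le2/\tau_i$, expanding $f$ in the basis yields

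$$|f(k)|\le256\,n^3\sum_i\tau_i^{-1}e^{-k/(8n\tau_i)}.$$

Passing from entries to the matrix norm costs a factor of at most $n$, and the index shift a factor of at most two. Summing over $k$, with $\|\Theta(0)\|\le1$, gives the bound $\Gamma$. ∎

### A.2 Proof of Lemma 4

The lags dropped by $\tilde\Theta_c$ satisfy the hypothesis of Lemma 3:

- If $\tau_i$ is in cluster $0$, they all exceed $m_0\ge Y\tau_i$.
- If $\tau_i$ is in cluster $l\in[1,c]$, those not exceeding $Y\tau_i$ are smaller than $2a_l\le\tau_i/Y$.
- If $\tau_i$ is in a higher cluster, they are all smaller than $T_c\le\tau_i/Y$.

For $v\in\mathcal V$, the prediction used in (11) thus differs from $w_v$ by at most $\delta W+\delta$. Let $\tilde\Phi(v)=1+\|v\|_2^2+\Psi(v)$ be the cost (6) on $[0,T_c)$ formed with this prediction, where $\Psi$ is the total penalty. By (7), $\tilde\Phi$ and $\Phi_{T_c}$ agree within a factor $1+\varepsilon$. Let $\tilde\Phi^*$ be the minimum of $\tilde\Phi$ over $\mathcal V$.

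The projected point $\bar v$ in (11) minimizes $\|\cdot\|_2^2+\langle\nabla\Psi(v_i),\cdot\rangle$ over $\mathcal V$. Convexity of $\Psi$ therefore gives

$$1+\|\bar v\|_2^2+\Psi(v_i)+\langle\nabla\Psi(v_i),\bar v-v_i\rangle\le\tilde\Phi^*.$$

One iteration changes each exponent in $\Psi$ by at most $2\gamma\beta\Gamma W\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get

$$\Psi(v_{i+1})\le\Psi(v_i)+\gamma\langle\nabla\Psi(v_i),\bar v-v_i\rangle+\gamma\varepsilon\Psi(v_i).$$

Together with convexity of $\|\cdot\|_2^2$, these two inequalities yield

$$\tilde\Phi(v_{i+1})\le\big(1-\gamma(1-\varepsilon)\big)\tilde\Phi(v_i)+\gamma\tilde\Phi^*.$$

Equation (4) for $v^*$ shows that $|CF^tx(0)|\le\chi+\Gamma W$. Hence $\tilde\Phi(0)\le\bar\Phi:=1+Tm_ze^{\beta(\chi+\Gamma W+1)}$. After $\lceil(2/\gamma)\ln(\bar\Phi/\varepsilon)\rceil=\Lambda^{O(1)}$ iterations,

$$\tilde\Phi(v_i)\le\frac{\tilde\Phi^*}{1-\varepsilon}+\varepsilon\le(1+3\varepsilon)\tilde\Phi^*.$$

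The claim follows from $(1+\varepsilon)^2(1+3\varepsilon)\le1+6\varepsilon$. ∎

### A.3 Completion of the proof of Theorem 2

*Moments.* Fix a plan $c$. For $l\le c$, an *$l$-block* is an interval $[p,q)=[ia_l,(i+1)a_l)$. These blocks are nested. As in multipole methods (Greengard and Rokhlin, 1987), we summarize a layer on a block by one vector, its *moment*. For $l=0$ this is the value itself. For $l\ge1$ it is

$$\sum_{t=p}^{q-1}F^{q-1-t}Gf_j(t)\quad(j\text{ even}),\qquad\sum_{t=p}^{q-1}(F^\top)^{t-p}C^\top f_j(t)\quad(j\text{ odd}).$$

Rule (10) retains whole blocks. The contribution of a block at time $t$ is its moment multiplied by $CF^{t-q}$ or by $G^\top(F^\top)^{p-1-t}$, respectively.

*Tables.* For an interval $I$, let $\mathcal T_l(I,j)$ consist of the moments of $f_{j'}$, for all $j'<j$, on the $l$-blocks contained in the $(j-j')\rho_l$-neighbourhood of $I$. The ranges $\rho_l$ increase with $l$. So if $j'\le j$ and $I'$ lies in the $(j-j')\rho_l$-neighbourhood of $I$, then

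$$\mathcal T_{l'}(I',j')\subseteq\mathcal T_{l'}(I,j)\qquad\text{for all }l'\ge l.\tag{15}$$

If $I$ is an $l$-block, then $\mathcal T_l(I,j)$ has at most $5M^2m_l$ entries. We define two procedures for an $l$-block $I$.

- $\mathrm{Read}_l(I,j)$ receives $\mathcal T_{l'}(I,j)$ for $l'\ge l$, and lists the values of $f_j$ on $I$ in order. For $l=0$ it evaluates (11) directly. For $l>0$ it calls $\mathrm{Build}_{l-1}$ and then $\mathrm{Read}_{l-1}$ on each $(l-1)$-block of $I$.
- $\mathrm{Build}_l(I,j)$ receives $\mathcal T_{l'}(I,j)$ for $l'>l$, and returns $\mathcal T_l(I,j)$. In order of increasing $j'$, it calls $\mathrm{Read}_l(I',j')$ on each required block $I'$ and accumulates the moment.

By (15), every call finds its input among the entries already given or built. Let $r_l$ be the cost of $\mathrm{Read}_l$ per listed value. Then $r_0\le\Lambda^{O(1)}R$, the cost of $\mathrm{Build}_l$ is $O(M^2m_lr_la_l)$, and $r_{l+1}=O(M^2m_lr_l)$. Thus $\mathrm{Build}_l$ costs at most $a_l\Lambda^{O(s)}\prod_{c'}R_{c'}^2$. Its recursion stores one table per level.

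*Schedule.* Introduce a virtual clock that starts at $-2a_c$. For each $l$-block $I$ starting at $p\ge0$, build $\mathcal T_l(I,M)$ at a uniform rate during the virtual times $[p-2a_l,p-a_l)$. The tables of the larger blocks containing $I$ are complete by then, because $a_{l+1}\ge2a_l$. Read $f_M(t)$ at virtual time $t$, and discard each table when its block ends. At most three such tables per level exist at once, so the total memory is $\Lambda^{O(1)}R$.

Execute up to three virtual steps per sample, without overtaking real time. Then $v^c(t)$ is available in sample $t$ for all $t\ge a_c-1$, which is early enough. This proves the second bound. If the time constants lie in $j$ intervals $[\tau,\Lambda\tau]$, then $s\le j+1$ and $\prod_cR_c\le\Lambda^{O(j)}$, which gives the last statement.

*Rounding.* On the relevant bounded sets, each layer is a Lipschitz function of the earlier layers and of the plant data, with constant $2^{\Lambda^{O(1)}}$ in the supremum norm. There are $\Lambda^{O(1)}$ layers, each sum over time has at most $T$ nonzero terms, and $\|C\|,\|F^k\|\le\|P\|^{1/2}$ and $\|G\|\le1$. Words of $\Lambda^{O(1)}$ bits therefore reproduce $v$ so accurately that the trajectory changes by at most $\eta/6$ and the cost by at most $\eta/32$. The proof of Theorem 1 leaves both margins. It also remains valid if $|\hat x|_P$ is evaluated with an error of $0.1$, and the case $v=0$ involves no rounding of $v$. ∎

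## Appendix B. Plants without small certificates

### B.1 Construction

We encode truth assignments in time by the Chinese remainder theorem, as in Blondel and Portier (2002). Let $q$ be large, and split $q$ Boolean variables into $\lceil q/h\rceil$ groups of size at most $h=\lceil2\log_2q\rceil$. Give each group its own prime in $(2^h,2^{h+1})$. At time $t$, a group takes the low-order bits of $t$ modulo its prime. The product of the primes is $\Pi=2^{q+o(q)}$, and every assignment occurs among any $\Pi$ consecutive times.

Let $d$ be the number of sets of $\kappa$ groups. For each such set and each sign $\pm$, the plant contains a cyclic shift register whose length is the product of the corresponding $\kappa$ primes. Let $r_\pm$ be the sum of the first cells of the registers with sign $\pm$. Set

$$\omega=\frac2{1-\eta},\qquad\theta=q^{-2},\qquad L=\lceil\ln(1/\theta)\rceil,\qquad J=\lceil\log_2(8\omega\Pi)\rceil,$$

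$$t_j=L2^j,\qquad b=\frac{\theta}{\omega(d+1)t_{J+1}},\qquad N=\Big\lceil\frac{\omega}{\theta b}\Big\rceil=2^{q+o(q)}.$$

Each register cell has its own input with gain $b$. The remaining states come in pairs,

$$y_j^+=y_j+2^{-j}u_j,\qquad z_j^+=(1-2^{-j})z_j+bu_j'.$$

**Plant I** contains the registers and the pair $j=J$. Its constraints are

$$|w|_\infty\le\omega,\qquad\pm y_J+z_J+r_\pm\ge-\theta.\tag{16}$$

**Plant II** contains the registers and all pairs $j=0,\dots,J$. In addition to (16), it has the constraints

$$|u_j|\le z_j+\theta\quad(0\le j\le J),\qquad|y_j-y_{j-1}|\le z_j+\theta\quad(1\le j\le J).\tag{17}$$

After a common rescaling of $x$ and $u$ by a factor $q^{O(1)}$, both plants satisfy Assumption 1 with $\Lambda=q^{O(1)}$. We continue in the unscaled units.

Both plants have the form of Section 5, so $\mu\le\sqrt2$. The time constants of Plant I lie in $[2^J/3,2/b]$. This interval has ratio $12\omega(d+1)L/\theta\le12\Lambda$, so $s=2$ and $R=q^{O(1)}$. Plant II also has a time constant in every interval $[2^j,2^{j+1}]$ with $j\le J$. It therefore has a single cluster, with $R=2^{q+o(q)}$.

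Given $\kappa$-CNF formulas $\psi_+$ and $\psi_-$, define the state $x(\psi_+,\psi_-)$ as follows. Set $y_j=0$ and $z_j=1$. Assign each clause of $\psi_\pm$ to a register of sign $\pm$ that covers its variables. Load each register so that, under zero input, its first cell equals $2$ when the current assignment violates one of its clauses, and $0$ otherwise. Finally, subtract $1$ from all cells of one register of each sign.

This integer state is computable in time $q^{O(1)}$. Under zero input, $r_\pm(t)=-1$ if the assignment at time $t$ satisfies $\psi_\pm$, and $r_\pm(t)\ge1$ otherwise.

**Lemma 5.** Consider either plant, started at $x(\psi_+,\psi_-)$.

1. If at least one formula is unsatisfiable, the state can be steered to the origin in $N$ steps within $(1-\eta)\mathcal Z$. In particular, it lies in $\mathcal X_N^\eta$.
2. If $\psi_\pm$ is satisfiable, every trajectory that stays in $\mathcal Z$ has $\pm y_J(t_J)\ge3/4$.

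*Proof.* By symmetry, suppose that $\psi_-$ is unsatisfiable. Apply $u_j=z_j$ and set all other inputs to zero. Then $y_j=1-z_j$. The resulting trajectory $(x^\circ,u^\circ)$ has $|x^\circ|_\infty\le2$ and $|u^\circ|_\infty\le1$, and it satisfies the other inequalities in (16) and (17) even with $\theta=0$. For $t<N$, take

$$x(t)=(1-t/N)x^\circ(t),\qquad u(t)=(1-t/N)u^\circ(t)-B^{-1}x^\circ(t+1)/N.$$

This trajectory reaches the origin at time $N$. The added input has entries of size at most $2/(bN)\le(1-\eta)\theta$, so the tightened constraints hold.

For the second claim, note that up to time $t_{J+1}$ the inputs move each register cell and each $z_j$ by at most $\theta/(d+1)$ from its zero-input value. The zero-input value of $z_j$ is at most $\theta$ from time $t_j$ on. If $\psi_+$ is satisfiable, some $t\in[t_J,t_J+\Pi)$ encodes a satisfying assignment. At that time, (16) gives $y_J(t)\ge1-3\theta$. Moreover, $|y_J(t)-y_J(t_J)|\le\omega\Pi2^{-J}\le1/8$. The other sign is symmetric. ∎

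A *selector* is a circuit that, given two formulas of which exactly one is satisfiable, identifies that one. A selector decides satisfiability with $q$ calls (Selman, 1979): fix the variables one at a time, let the selector choose between the two restrictions, and test the final assignment.

For the conditional statements, choose $\kappa$ from Assumption 2 for $\zeta/2$. It then suffices to construct circuits of size $2^{(1-\zeta+o(1))q}$ that either decide $\kappa$-SAT or are selectors.

### B.2 Proof of Theorem 3

We use Plant I.

*Part 1.* Restrict to the subspace on which $y_J=z_J=0$ and the registers of the two signs agree. For an assignment $e\in\{0,1\}^q$, fix a time below $\Pi$ that encodes it. Let $r_e(x)$ be the zero-input value of $r_\pm$ at that time, which is linear in $x$. Adding the two inequalities in (16) shows that viable states of the subspace satisfy $r_e(x)\ge-2\theta$. With $D=(1+\kappa h)^2$ and $q$ large, they therefore satisfy $Dr_e(x)+1\ge0$.

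For $a\in\{0,1\}^q$, distribute the monomials of $(1-a^\top e)^2/D$ among the registers. This gives a state $x^a$ with entries in $[-1,1]$ and $Dr_e(x^a)=(1-a^\top e)^2$. The ramp from Lemma 5, with $u^\circ=0$, shows that $x^a\in\mathcal X_N^\eta$.

Suppose a certificate is the projection of a polyhedron with $m$ inequalities. By Farkas' lemma, on the subspace each function $Dr_e+1$ is a nonnegative combination of the $m$ slacks and the constant one. Hence the matrix with entries $(1-a^\top e)^2+1$ has nonnegative rank at most $m+1$.

Braun et al. (2015) prove that a nonnegative matrix whose entries equal $2$ when $a^\top e=0$ and $1$ when $a^\top e=1$ has nonnegative rank $2^{\Omega(q)}$. Thus $m=N^{\Omega(1)}$.

*Part 2.* By Lemma 5, the state $x(\psi,\psi)$ lies in $\mathcal X_N^\eta$ if $\psi$ is unsatisfiable, and it is not viable otherwise. One membership test therefore decides $\kappa$-SAT.

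*Part 3.* Let the law $\pi$ tolerate noise $\nu$, and put $\nu'=\min\{\nu,1/2\}$. We simulate one admissible closed-loop run up to time $t_J$ with few evaluations of $\pi$. Throughout, the outputs of $\pi$ are clipped to $[-\omega,\omega]$.

Split $[0,t_J)$ into $E=O(\omega L/\nu')$ epochs of length at most $\nu'2^J/(4\omega)$. We maintain an estimate $\tilde x$ of the state at the start of the current epoch $[p,p')$, beginning with $\tilde x=x(\psi_+,\psi_-)$. During the epoch, define the reading $\hat x(t)$ by rounding $A^{t-p}\tilde x$ to the grid. These readings define a run of the plant, with

$$x(p')=A^{p'-p}x(p)+\sum_{t=p}^{p'-1}A^{p'-1-t}B\,\pi(\hat x(t)).$$

Because $\pi$ has no memory, each summand can be evaluated on its own. Each has maximum norm at most $\omega2^{-J}$. By Hoeffding's inequality, $E^2q^{O(1)}$ randomly chosen summands estimate the sum to within $\nu'/(8E)$, with failure probability exponentially small in any prescribed polynomial of $q$. We update $\tilde x$ with this estimate, allowing the same amount again for arithmetic rounding.

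The matrix $A$ is nonexpansive in the maximum norm, so the estimation errors add up to at most $\nu'/4$. Within an epoch the inputs move the state by at most $\nu'/4$, and rounding to the grid adds at most $\nu/2$. All readings are therefore within $\nu$ of the state. Consequently the run is admissible, the clipping is never active, and the constraints hold.

If exactly one formula is satisfiable, Lemma 5 shows that the sign of the estimate of $y_J(t_J)$ identifies it. A union bound over the $2^{q^{O(1)}}$ pairs of formulas allows the random choices to be fixed (Adleman, 1978). The resulting selector is larger than $\pi$ by a factor of at most $(q/\nu')^{O(1)}=2^{o(q)}$. ∎

### B.3 Proof of Theorem 4

We use Plant II, started at $x(\psi_+,\psi_-)$ with exactly one satisfiable formula. Along any trajectory in $\mathcal Z$, we have $z_j\le2\theta$ on $[t_j,t_{J+1}]$. For $j=0$ this holds already from time $1$. The constraints (17) therefore give

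$$|y_0(t_0)-u_0(0)|\le3\theta L,$$

and, for $0\le j<J$,

$$|y_j(t_{j+1})-y_j(t_j)|\le3\theta L,\qquad|y_{j+1}(t_{j+1})-y_j(t_{j+1})|\le3\theta.$$

Summing these bounds yields $|y_J(t_J)-u_0(0)|\le6\theta L(J+1)<1/2$ for large $q$. By Lemma 5, the sign of $u_0(0)$ identifies the satisfiable formula. A circuit of size $O(R^{1-\zeta})$ for the first input would thus give a selector of size $2^{(1-\zeta+o(1))q}$, contradicting Assumption 2. ∎
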